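# k-median with Budgets on All Symmetric Norms: a Bicriteria Reduction that Preserves the Approximation Ratio up to 1+ε

Claude

*Autonomous unpublished manuscript*

## Abstract

The budget constrained k-median problem asks for a cheap k-median solution in which no client travels far. We replace the bound on the largest distance by budgets on any number of monotone symmetric norms of the client distances, such as the $\ell_2$ norm or the sum of the $\ell$ largest distances. We show that such budgets barely affect the approximation ratio, provided they may be exceeded by a constant factor.

Take any polynomial time $\rho$-approximation for metric k-median that works on all sub-instances of the input. From it we obtain, in polynomial time, a solution with at most $k$ facilities that costs at most $(1+\epsilon)\rho$ times the constrained optimum and exceeds every budget by a factor of at most $O(\rho/\epsilon^2)$. Known algorithms then give cost factor $2+\epsilon$ in general metrics and $1+\epsilon$ in graphs excluding a fixed minor. The algorithm of a recent preprint gives $1+2/e+\epsilon$, and the constant $1+2/e$ is optimal unless P = NP. The reduction also applies to k-means, for budgets on norms of the squared distances, with violation $O(\rho/\epsilon^3)$.

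## 1 Introduction

A k-median solution can be good on average and very bad for a few clients. Pandit, Garg and Khandekar [1] addressed this by placing a budget on the largest distance. They state a trade-off for restricted single swap local search: the budget is exceeded by a factor $8X-3$, and the cost factor is $(5X-2)/(X-2)$. As $X$ grows, the cost factor tends to 5, the ratio of the same local search with no budget. So for this algorithm and this budget, the constraint is asymptotically free. We show that the same holds for every k-median algorithm and for all symmetric norm budgets at once.

An instance has $n$ clients $C$ and a finite set $F$ of facilities in a metric space, and an integer $k$. A *solution* is a nonempty set $S\subseteq F$ with $|S|\le k$. Its distance vector is $d_S=(d(v,S))_{v\in C}$. We fix an integer $z\ge1$, write $x^z$ for the entrywise power of a vector, and put
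$$\mathrm{cost}(S)=\sum_{v\in C}d(v,S)^z .$$
Thus $z=1$ is k-median and $z=2$ is k-means. A norm is *monotone symmetric* if it is invariant under permuting coordinates and nondecreasing in each coordinate on nonnegative vectors. The *norm budgeted problem* is as follows.

- **Input**: An instance, monotone symmetric norms $f_1,\dots,f_r$ that we can evaluate, and budgets $B_1,\dots,B_r$.
- **Assumption**: Some solution $S$ has $f_j(d_S^z)\le B_j$ for all $j$.
- **Output**: A cheapest such solution.

The problem of [1] has $z=1$, $F=C$ and the single norm $\ell_\infty$. That budget tells us that every client must be protected. Other norms do not say whom to protect. For example, suppose there are $2q$ remote clients, far from each other, and the budget lets us leave $q$ of them without a nearby facility. We have to choose which ones. We also cannot afford to spend even one facility too many on them, since one facility can change the cost of the other clients by an unbounded factor.

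A *sub-instance* consists of the clients and facilities inside some set of points, together with any positive number of facilities to open. Our result gives one short list of solutions that serves all choices of norms and budgets.

**Theorem 1.1** *Let $\mathcal A$ be an algorithm that gives a $\rho$-approximation for the unconstrained problem on every sub-instance of the input, and let $0<\epsilon\le1$. With polynomially many calls to $\mathcal A$ and polynomial additional time, we can compute a list of $O(n^3|F|)$ solutions with the following property. For every solution $S^*$, the list contains a solution $S$ such that*

1. $\mathrm{cost}(S)\le(1+\epsilon)\rho\cdot\mathrm{cost}(S^*)$;
2. *$f(d_S^z)\le c\rho\,\epsilon^{-(z+1)}f(d_{S^*}^z)$ for every monotone symmetric norm $f$;*
3. $\max_v d(v,S)\le (c/\epsilon)\max_v d(v,S^*)$.

*The constant $c$ depends only on $z$.*

For k-median, item 2 covers every monotone symmetric norm of the distances. For k-means it covers the $\ell_q$ norms of the distances with $q\ge2$, but not the $\ell_1$ norm. Sub-instances of Euclidean instances are Euclidean, and the same holds for doubling metrics, minor-free metrics and instances with $F=C$. The theorem therefore applies within each of these classes.

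The proof separates a negligible part of the cost, formed by the largest distances, from the rest. Norms that give real weight to the rest are controlled by the cost itself. For the largest distances we divide a rough solution into small isolated components and large connected groups. Isolation lets us count exactly how many small components we can afford to serve. A large group holds many facilities of the rough solution, so keeping one facility near it is almost free.

Section 2 discusses related work. Section 3 covers the clients by regions, Section 4 gives the algorithm, and Section 5 analyzes it. Section 6 completes the proof of Theorem 1.1 and lists its consequences. Section 7 concludes.

## 2 Related Work

**A budget on the largest distance.** We write guarantees as (violation, cost factor). For k-median, Alamdari and Shmoys [3] obtain $(4,8)$, and Chi, Guo and Jia [4] obtain $(7,3+\epsilon)$. Arutyunova et al. [5] study Pareto fronts of pairs of clustering objectives. Vakilian and Yalçıner [6] obtain $(3,7.081+\epsilon)$ for individually fair k-median, where each client has its own radius. These violations are smaller than ours, but these bounds do not cover general norms.

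**General norms.** Ordered k-median minimizes a nonnegative combination of the norms $\mathrm{Top}_\ell$, where $\mathrm{Top}_\ell(x)$ is the sum of the $\ell$ largest entries of $x$. Constant factors are due to Byrka, Sornat and Spoerhase [7] and to Chakrabarty and Swamy [8], who reach $5+\epsilon$. Adding a small multiple of one budgeted ordered norm to the objective therefore gives $(O(1/\epsilon),5+\epsilon)$. To our knowledge this is the best earlier cost factor with constant violation, even for a single general $\mathrm{Top}_\ell$ budget.

The closest work is the result of [8] on many budgets. It loses the same large constant on all of them, including the cost. We use it as a subroutine, in the following form.

**Theorem 2.1 (Chakrabarty and Swamy [8])** *There are an absolute constant $\kappa_0$ and a polynomial time algorithm with the following guarantee. The input is $n$ points in a metric space, an integer $h\ge1$, and positive numbers $B_1,\dots,B_n$. Suppose that opening some $h$ of the points gives a distance vector with $\mathrm{Top}_\ell\le B_\ell$ for all $\ell$. Then the algorithm opens at most $h$ points and achieves $\mathrm{Top}_\ell\le\kappa_0B_\ell$ for all $\ell$.*

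This is their approximation for min-max ordered k-median, applied to the norms $\mathrm{Top}_\ell/B_\ell$. We may allow coincident points, by separating them by a negligible distance.

Kumar and Kleinberg [9] and Golovin et al. [10] approximate many norms simultaneously by opening more than $k$ facilities. Abbasi et al. [11] give approximation schemes for general norms in structured metrics, in time exponential in $k$.

**Borrowed ideas.** The use of large regions together with isolated small ones comes from [1], although we use none of its theorems. Threshold graphs go back to Hochbaum and Shmoys [12]. Our rule for closing facilities is the "good facility" argument of Arya et al. [2], in the nearest facility form of Gupta and Tangwongsan [13]. Guessing a rounded distance vector follows [8]. Our contribution is the choice of the regions to serve, and the accounting that lets the loss of Theorem 2.1 fall only on a negligible part of the cost.

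## 3 Covering the clients

All vectors are nonnegative. We put $\mathrm{Top}_0=0$, and $\mathrm{Top}_\ell=\mathrm{Top}_n$ for $\ell>n$. Write $x\preceq y$ if $\mathrm{Top}_\ell(x)\le\mathrm{Top}_\ell(y)$ for all $\ell$. We use two standard facts [14].

- **(P1)** $\mathrm{Top}_\ell$ is subadditive, and $\mathrm{Top}_\ell(x)/\ell$ is nonincreasing in $\ell$.
- **(P2)** If $x\preceq y$, then $x^z\preceq y^z$, and $f(x)\le f(y)$ for every monotone symmetric norm $f$.

Constants hidden by $O(\cdot)$ depend only on $z$. We assume exact arithmetic on distances.

We first adapt Theorem 2.1 to a separate facility set in which some facilities are open for free.

**Lemma 3.1** *Put $\kappa=8\kappa_0+2$. Given clients, facilities $F$, a possibly empty set $G\subseteq F$, an integer $h\ge 0$ and a vector $b$, suppose that some $J\subseteq F$ with $|J|\le h$ has $d_{J\cup G}\preceq b$. Then we can find in polynomial time a set $J\subseteq F$ with $|J|\le h$ and $d_{J\cup G}\preceq\kappa b$.*

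*Proof.* If $b=0$, open one facility at each client location that is not already occupied by $G$. So assume $b\neq0$.

First let $G=\emptyset$. Moving each facility of the promised set to its nearest client at most doubles each client's distance. Hence Theorem 2.1 gives a set $J'$ of at most $h$ clients with $d_{J'}\preceq2\kappa_0b$. Replace each member of $J'$ by its nearest facility. If $u\in J'$ is nearest to $v$, then $v$ now has a facility within
$$d(v,u)+d(u,F)\le 2d(v,u)+d(v,F).$$
Since $d_F\preceq b$, the new vector is $\preceq\kappa_1b$, where $\kappa_1=4\kappa_0+1$.

Now let $G\ne\emptyset$. Contract $G$ to one facility $*$ by using the distance $\min\{d(u,w),\,d(u,G)+d(w,G)\}$. Add $n$ clients at $*$, pad $b$ with $n$ zeros, and apply the first case with $h+1$ facilities. Let $\delta$ be the distance from $*$ to the output. The new clients show that $n\delta\le\kappa_1\mathrm{Top}_n(b)$. By (P1), $\ell\delta\le\kappa_1\mathrm{Top}_\ell(b)$ for all $\ell\le n$.

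Replace the output facility nearest to $*$ by $*$. Each distance grows by at most $\delta$, so the vector of the original clients is $\preceq2\kappa_1b$. Let $J$ consist of the other facilities. The contracted distance from $v$ to $J\cup\{*\}$ equals $d(v,J\cup G)$. ∎

Until Section 6 we are given an integer $X\ge2$ and a *profile* $p$, that is, a nonzero vector with $p_1\ge\dots\ge p_n\ge0$. We assume that some solution $S^*$ has $d_{S^*}\preceq p$, and we fix any such solution for the analysis. The algorithm does not know it. Let $s^*(v)$ be a facility of $S^*$ nearest to $v$.

Put $V=\sum_ip_i^z$. By (P2), $\mathrm{cost}(S^*)\le V$. Let $m\ge 0$ be the largest integer with $\mathrm{Top}_m(p^z)\le V/X^{z+1}$, so that $m<n$. Define
$$\alpha=\frac{\mathrm{Top}_{m+1}(p)}{m+1},\qquad R=(\kappa+1)\alpha,\qquad D=4XR .$$
By (P1),
$$\ell\alpha\le\mathrm{Top}_\ell(p)\qquad\text{for all }\ell\le m+1. \tag{1}$$
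Inequality (1) and convexity give $m\alpha^z\le\mathrm{Top}_m(p^z)$. Hence
$$mD^z=O(V/X). \tag{2}$$
So a constant multiple of $m$ clients can each travel a distance $O(D)$ at negligible total cost.

**Procedure Cover**

1. Use Lemma 3.1 with $G=\emptyset$ to find a solution $T$ with $d_T\preceq\kappa p$. For each point $u$, fix a nearest facility $t(u)\in T$.
2. Join two facilities of $T$ by an edge if their distance is at most $2R$. Call a component of this graph *small* if it has fewer than $X$ vertices, and *large* otherwise.
3. In each small component choose any vertex as its *leader*.
4. In each large component choose a maximal set of leaders that are pairwise at least $2X-1$ edges apart. Assign every vertex to a leader nearest to it in the graph. The vertices assigned to one leader form a *group*.

**End Procedure**

A *piece* is a small component or a group. Let $G$ be the set of leaders of groups, and let $y_1,y_2,\dots$ be the leaders of the small components. For any point $u$, let $y(u)$ be the leader of the piece containing $t(u)$.

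**Definition 3.1** *For $i\ge1$, the region $U_i$ consists of the points within distance $R$ of the small component led by $y_i$. The region $U_0$ consists of the points within distance $R$ of some large component. A client $v$ is ordinary if $d(v,S^*)\le\alpha$ and $d(v,T)\le\kappa\alpha$, and exceptional otherwise.*

**Lemma 3.2**

1. *Every member of a piece is within distance $D$ of its leader, and every group has at least $X$ members.*
2. *The regions are disjoint. If $u\in U_i$ with $i\ge1$, then $y(u)=y_i$. If $u\in U_0$, then $y(u)\in G$.*
3. *At most $m$ clients lie outside all regions, and at most $2m$ clients are exceptional.*
4. *An ordinary client $v$ and its facility $s^*(v)$ lie in a common region.*

*Proof.* (1) Each member is at most $2X-2$ edges from its leader, and edges have length at most $2R$. In a large component, at least $X$ vertices are within $X-1$ edges of a given leader. Each of them is at least $X$ edges from every other leader, so it joins this group.

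(2) Vertices of different components are more than $2R$ apart, so no point is within $R$ of two components. A point $u$ in a region is within $R$ of $t(u)$.

(3) If $m+1$ clients had $d(v,S^*)>\alpha$, then $\mathrm{Top}_{m+1}(d_{S^*})>\mathrm{Top}_{m+1}(p)$, a contradiction. In the same way, at most $m$ clients have $d(v,T)>\kappa\alpha$. These include all clients outside the regions.

(4) Both points are within $\kappa\alpha+\alpha=R$ of $t(v)$. ∎

## 4 The Algorithm

We first decide which small components receive a facility. For this we use an auxiliary instance. Its facilities are the leaders, and each client $v$ is moved to $y(v)$. Distinct leaders $y,y'$ are at distance $d'(y,y')=D+d(y,y')$, which defines a metric. Define $b\in\mathbb R^n$ by
$$b_i=3D+2(\kappa+1)p_i\ \text{ for } i\le2m,\qquad b_i=0\ \text{ otherwise}.$$

**Procedure Select**

1. For $h=0,1,\dots,k$, run the algorithm of Lemma 3.1 on the auxiliary instance with $G$, $h$ and $b$.
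2. Stop at the first output $J$ with $|J|\le h$ for which the vector $e_v=d'(y(v),J\cup G)$ satisfies $e\preceq\kappa b$.
3. Remove from $J$ any members of $G$. Call the members of $J\cup G$ *guards*.

**End Procedure**

Write $k_i=|S^*\cap U_i|$, and let $k_{\rm out}$ be the number of facilities of $S^*$ outside all regions. The bound on $|J|$ in the next lemma has no error term, and this is essential.

**Lemma 4.1** *Procedure Select finds a set $J$, and*
$$|J|\le|\{i\ge1:k_i\ge1\}|+k_{\rm out},\qquad \sum_ve_v^z=O(V/X).$$

*Proof.* Let $J^*=\{y(s):s\in S^*\}\setminus G$. By Lemma 3.2(2), the facilities of $S^*$ in $U_0$ contribute nothing to $J^*$, and those in a region $U_i$ with $i\ge1$ contribute only $y_i$. So $|J^*|$ satisfies the stated bound, which is at most $k$.

We claim that $J^*\cup G$ has distance vector $\preceq b$ in the auxiliary instance. If $v$ is ordinary, then $y(v)\in J^*\cup G$ by Lemma 3.2(2) and (4), so its distance is zero. If $v$ is exceptional, put $s=s^*(v)$. Then
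$$d(t(v),t(s))\le 2\,d(t(v),s)\le2d(v,T)+2d(v,S^*).$$
Since $y(s)\in J^*\cup G$, the auxiliary distance of $v$ is at most $3D+2d(v,T)+2d(v,S^*)$. There are at most $2m$ exceptional clients. With $\ell'=\min(\ell,2m)$, any $\ell$ of the distances therefore sum to at most
$$3D\ell'+2(\kappa+1)\mathrm{Top}_{\ell'}(p)=\mathrm{Top}_\ell(b),$$
where $\ell\le n$. This proves the claim, so the procedure stops with $h\le|J^*|$.

Finally, (P2) and (2) give
$$\sum_v e_v^z\le\kappa^z\sum_ib_i^z=O\big(mD^z+\mathrm{Top}_{2m}(p^z)\big)=O(V/X).\qquad∎$$

The *served* regions are the regions $U_i$ with $y_i\in J$, together with $U_0$ if there is a large component. Clients in served regions are *retained*, and the others are *abandoned*. A set of facilities is *valid* if it has a member within distance $3D$ of every guard.

**Lemma 4.2** *If $S$ is valid, then every client satisfies*
$$d(v,S)\le d(v,T)+e_v+4D. \tag{3}$$
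*Moreover, the abandoned clients contribute $O(V/X)$ to $\mathrm{cost}(S)$.*

*Proof.* For (3), go from $v$ to $t(v)$, then to $y(v)$, then to the nearest guard, and then to $S$.

Suppose $v$ lies in a region that is not served. Then $y(v)$ is not a guard, so $e_v\ge D$ by the definition of $d'$. Also $d(v,T)\le R\le D$. Hence $d(v,S)\le6e_v$, and these clients cost $O(V/X)$ by Lemma 4.1.

At most $m$ other clients are abandoned. By (3), they cost
$$O\Big(\mathrm{Top}_m(d_T^z)+\sum_ve_v^z+mD^z\Big).$$
This is $O(V/X)$, by $d_T^z\preceq\kappa^zp^z$, the choice of $m$, Lemma 4.1 and (2). ∎

The *clients of a group* are the clients $v\in U_0$ for which $t(v)$ is in the group. They are within $R+D$ of its leader. Their number is the *weight* of the group. Put
$$W=\rho\big(V+2m(3D)^z\big)=O(\rho V).$$
Let $g\ge0$ be the largest number such that the $g$ lightest groups have total weight at most $W/D^z$. This choice has the following consequence.

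**Property 4.1** *Any family of groups with total weight at most $W/D^z$ has at most $g$ members.*

The algorithm borrows up to $2g$ facilities and then gives them back.

**Begin Algorithm**

1. Run Cover and Select.
2. For every served region $U_i$ and every $1\le j\le k+g$, run $\mathcal A$ on the clients $C\cap U_i$ and facilities $F\cap U_i$, with $j$ facilities allowed. If the region has no clients, take any one of its facilities.
3. Choose a number $j_i\ge1$ for each served region, with $\sum_ij_i\le k+g$, so that the total cost of the corresponding outputs is smallest. This is a knapsack type dynamic program. Let $S_1$ be the union of the chosen outputs.
4. Add to $S_1$ every leader in $G$ whose distance from $S_1$ exceeds $3D$. Call the result $S_2$. If $|S_2|\le k$, output $S_2$.
5. Obtain $T'$ from $T$ by deleting all members of the $g$ lightest groups except their leaders. For each $t\in T'$, *mark* one nearest facility in $S_2$.
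6. Assign each client to one nearest facility in $S_2$. For each unmarked $s\in S_2$, put
$$\Delta(s)=\sum_{v\text{ assigned to }s}\big(d(v,S_2)+2d(v,T')\big)^z .$$
7. Close the $|S_2|-k$ unmarked facilities with smallest $\Delta$, and output the remaining facilities.

**End Algorithm**

## 5 Analysis

**Lemma 5.1** *Step 3 has a feasible choice, and the retained clients contribute at most*
$$\rho\big(\mathrm{cost}(S^*)+2m(3D)^z\big)\le W$$
*to $\mathrm{cost}(S_1)$.*

*Proof.* We construct a nonempty comparison set $Q_i\subseteq F\cap U_i$ for each served region.

For $i\ge1$, let $Q_i=S^*\cap U_i$ if this is nonempty, and $Q_i=\{y_i\}$ otherwise. By Lemma 4.1, the total size of these sets is at most
$$|J|+\sum_{i\ge1}\max(k_i-1,0)\le\sum_{i\ge1}k_i+k_{\rm out}\le k-k_0 .$$

Let $Q_0$ consist of $S^*\cap U_0$ and the leaders of all groups that have no ordinary client. These groups have total weight at most $2m\le W/D^z$. By Property 4.1, $|Q_0|\le k_0+g$. So the comparison sets have at most $k+g$ facilities in all.

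Every leader in $G$ is within $R+D$ of $Q_0$. Indeed, either it belongs to $Q_0$, or its group has an ordinary client $u$. In the second case $s^*(u)\in Q_0$, and $s^*(u)$ is within $R$ of the group member $t(u)$. In particular, $Q_0$ is nonempty when $U_0$ is served.

Now take a retained client $v\in U_i$. If $v$ is ordinary, then $s^*(v)\in Q_i$ by Lemma 3.2(4). If $v$ is exceptional, then both $v$ and some member of $Q_i$ are within $R+D$ of $y(v)$. So $d(v,Q_i)\le2(R+D)\le3D$.

The comparison sets therefore serve their regions at total cost at most $\mathrm{cost}(S^*)+2m(3D)^z$. With $j_i=|Q_i|$, the outputs of $\mathcal A$ cost at most $\rho$ times this amount. ∎

**Lemma 5.2** *The set $S_2$ is valid, $|S_2|\le k+2g$, and*
$$\mathrm{cost}(S_2)\le\rho\cdot\mathrm{cost}(S^*)+O(\rho V/X).$$

*Proof.* Each guard $y_i\in J$ is within $R+D$ of the facilities that $S_1$ opens in $U_i$. Step 4 takes care of the guards in $G$. So $S_2$ is valid.

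If Step 4 adds the leader of a group, then every client of that group is at distance more than $3D-(R+D)\ge D$ from $S_1$. These clients are retained. By Lemma 5.1, the groups in question have total weight at most $W/D^z$. By Property 4.1 there are at most $g$ of them.

The cost bound follows from Lemma 5.1 and (2) for the retained clients, and from Lemma 4.2 for the abandoned clients. ∎

**Lemma 5.3** *The output $S$ is valid, $|S|\le k$, and $\mathrm{cost}(S)\le\mathrm{cost}(S_2)+O(\rho V/X)$.*

*Proof.* Let $a=|S_2|-k$. There is nothing to prove if $a\le0$, so assume $0<a\le2g$.

Every group has at least $X$ members, so $|T'|\le k-(X-1)g$. Hence at least $a+(X-1)g$ facilities of $S_2$ are unmarked, and Step 7 can be carried out. Every guard belongs to $T'$, so its nearest facility in $S_2$ is marked and stays open. Thus $S$ is valid.

We next bound $\mathrm{cost}(T')$. In passing from $T$ to $T'$, a client's distance can grow only if $t(v)$ lies in one of the $g$ lightest groups, and then it grows by at most $D$. At most $W/D^z$ such clients lie in $U_0$. The others lie outside all regions, so there are at most $m$ of them. Therefore
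$$\mathrm{cost}(T')=O\big(\mathrm{cost}(T)+W+mD^z\big)=O(\rho V).$$
Lemma 5.2 gives $\mathrm{cost}(S_2)=O(\rho V)$. So the sum of $\Delta(s)$ over all unmarked $s$ is $O(\rho V)$.

Take a client $v$ whose facility is closed, and let $t\in T'$ be nearest to $v$. The facility marked for $t$ stays open. Its distance from $v$ is at most
$$d(v,t)+d(t,S_2)\le 2d(v,T')+d(v,S_2).$$
So the cost rises by at most the sum of $\Delta(s)$ over the closed facilities. We close the $a$ cheapest among at least $a+(X-1)g$ candidates. Their share of the total is at most
$$\frac{a}{a+(X-1)g}\le\frac{2}{X+1}.\qquad∎$$

**Theorem 5.4** *Given $X\ge2$ and a profile $p$, the algorithm makes polynomially many calls to $\mathcal A$ and otherwise runs in polynomial time. If some solution $S^*$ has $d_{S^*}\preceq p$, the algorithm outputs a solution $S$, and for every such $S^*$:*

1. $\mathrm{cost}(S)\le\rho\cdot\mathrm{cost}(S^*)+O(\rho V/X)$;
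2. *$\mathrm{Top}_\ell(d_S)\le O(X)\,\mathrm{Top}_\ell(p)$ for all $\ell\le m+1$;*
3. $d_S^z\preceq O(\rho X^{z+1})\,p^z$.

*Proof.* The running time is clear, since $g\le k$. Item 1 follows from Lemmas 5.2 and 5.3.

For item 2, use (3) together with $d_T\preceq\kappa p$ and $e\preceq\kappa b$:
$$\mathrm{Top}_\ell(d_S)\le\kappa\mathrm{Top}_\ell(p)+\kappa\mathrm{Top}_\ell(b)+4\ell D=O\big(\mathrm{Top}_\ell(p)+X\ell\alpha\big).$$
Now apply (1).

For item 3, first let $\ell\le m+1$. Apply item 2 and (P2) to the $m+1$ largest entries of $d_S$ and of $p$. This gives $\mathrm{Top}_\ell(d_S^z)\le O(X^z)\,\mathrm{Top}_\ell(p^z)$.

If $\ell\ge m+1$, then $\mathrm{Top}_\ell(p^z)>V/X^{z+1}$ by the maximality of $m$. Hence
$$\mathrm{Top}_\ell(d_S^z)\le\mathrm{cost}(S)=O(\rho V)\le O(\rho X^{z+1})\,\mathrm{Top}_\ell(p^z).\qquad∎$$

## 6 Extensions

We now pass from one given profile to all solutions and all norms.

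**Lemma 6.1** *We can list $O(n^3|F|)$ profiles in polynomial time, such that every solution $S^*$ of positive cost has a listed profile $p$ with $d_{S^*}\preceq p\preceq5\,d_{S^*}$.*

*Proof.* Let $o_1\ge\dots\ge o_n$ be the entries of $d_{S^*}$, and put $L=\lceil\log_2n\rceil$. For an index $i$, let $i'$ be the largest power of two not exceeding $i$. Let $p_i$ be the smallest of the numbers $o_12^{-j}$, $0\le j\le L$, that is at least $o_{i'}$. Since $\lceil i/2\rceil\le i'\le i$,
$$o_i\le p_i\le2o_{\lceil i/2\rceil}+o_1/n .$$
Summing over $i\le\ell$ gives
$$\mathrm{Top}_\ell(o)\le\mathrm{Top}_\ell(p)\le4\mathrm{Top}_\ell(o)+o_1\le5\mathrm{Top}_\ell(o).$$

The profile is determined by $o_1$ and by a nondecreasing sequence of at most $L+1$ exponents from $\{0,\dots,L\}$. There are at most $n|F|$ choices for $o_1$ and at most $2^{2L+1}=O(n^2)$ choices for the sequence. ∎

*Proof of Theorem 1.1.* Run the algorithm on every profile of Lemma 6.1, discarding any run that fails to produce a solution. Also include the output of $\mathcal A$ on the whole instance, which handles every $S^*$ of cost zero.

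For any other $S^*$, take the profile given by Lemma 6.1. By (P2), $p^z\preceq5^zd_{S^*}^z$, and in particular $V\le5^z\mathrm{cost}(S^*)$. Choose $X=\lceil c'/\epsilon\rceil$ for a sufficiently large constant $c'$ depending only on $z$. Item 1 now follows from Theorem 5.4(1). Item 2 follows from Theorem 5.4(3) and (P2). Item 3 is Theorem 5.4(2) with $\ell=1$. ∎

**Corollary 6.2** *Given $\mathcal A$ as in Theorem 1.1, the norm budgeted problem has a bicriteria approximation with cost factor $(1+\epsilon)\rho$ that exceeds every budget by a factor of at most $c\rho\,\epsilon^{-(z+1)}$. The violation does not depend on the number of budgets.*

*Proof.* Output the cheapest listed solution that meets all the relaxed budgets. Apply Theorem 1.1 with $S^*$ equal to the constrained optimum. ∎

If $\mathcal A$ is randomized and its guarantee holds in expectation, repeat each call $O(\epsilon^{-1}\log(n|F|))$ times and keep the cheapest output. By Markov's inequality, all calls are then $(1+\epsilon)\rho$-approximate with high probability.

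Each row of the following table applies Corollary 6.2 to the cited unconstrained algorithm, for fixed $\epsilon$. The violation is $O(\epsilon^{-2})$ for k-median. For k-means it is $O(\epsilon^{-3})$, measured on squared distances.

| Objective | Metric | Cost factor | $\mathcal A$ |
|---|---|---|---|
| k-median | general | $2+\epsilon$ | [15] |
| k-median | general | $1+2/e+\epsilon$ | [16], preprint |
| k-median | Euclidean, any dimension | $1.71955+\epsilon$ | [17], preprint |
| k-means | general | $4.9+\epsilon$ | [18], preprint |
| k-means | Euclidean, any dimension | $11/3+\epsilon$ | [17], preprint |
| both | graphs excluding a fixed minor | $1+\epsilon$ | [19] |
| both | fixed doubling dimension | $1+\epsilon$ | [20] |

With very large budgets the problem is plain k-median. When $F$ is given separately from $C$, that problem is NP-hard to approximate within any constant below $1+2/e$ [21, 22]. So the constant in the second row cannot be improved, whatever violation is allowed, unless P = NP.

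## 7 Conclusions and Open Problems

In any class of instances closed under taking sub-instances, the constant cost factors achievable for k-median are also achievable under symmetric norm budgets, up to a factor $1+\epsilon$ and with constant violation. Any future improvement for k-median carries over automatically.

Three questions remain.

1. Our violation grows as $\epsilon$ tends to zero, and its constant, inherited from Theorem 2.1, is large. We do not know whether $1/\epsilon^2$ can be reduced to $1/\epsilon$, or to an absolute constant.
2. For k-means we control only norms of the squared distances. Can all symmetric norms of the distances themselves be controlled?
3. Does a similar theorem hold for budgets on percentiles of the distances, which are not norms?

## References

[1] V. Pandit, N. Garg, and R. Khandekar. Local search heuristic for budget constrained k-median problem. IBM Research Report.

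[2] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM J. Comput.*, 33(3), 2004.

[3] S. Alamdari and D. B. Shmoys. A bicriteria approximation algorithm for the k-center and k-median problems. In *WAOA*, 2017.

[4] G. Chi, L. Guo, and C. Jia. A local search algorithm for the radius-constrained k-median problem. *Theory of Computing Systems*, 69, 2025.

[5] A. Arutyunova, J. Eube, H. Röglin, M. Schmidt, S. Sturm, and J. Wargalla. Approximately Pareto-optimal solutions for bi-objective k-clustering. In *NeurIPS*, 2024.

[6] A. Vakilian and M. Yalçıner. Improved approximation algorithms for individually fair clustering. In *AISTATS*, 2022.

[7] J. Byrka, K. Sornat, and J. Spoerhase. Constant-factor approximation for ordered k-median. In *STOC*, 2018.

[8] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019.

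[9] A. Kumar and J. Kleinberg. Fairness measures for resource allocation. *SIAM J. Comput.*, 36(3), 2006.

[10] D. Golovin, A. Gupta, A. Kumar, and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. In *FSTTCS*, 2008.

[11] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In *FOCS*, 2023.

[12] D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 33(3), 1986.

[13] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[14] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

[15] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric k-median. In *STOC*, 2025.

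[16] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

[17] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang. Iterative randomized rounding for k-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

[18] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, and E. van Wijland. Spectral dual fitting for k-means. arXiv:2607.14654, 2026.

[19] V. Cohen-Addad, P. N. Klein, and C. Mathieu. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *SIAM J. Comput.*, 48(2), 2019.

[20] Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Local search yields a PTAS for k-means in doubling metrics. *SIAM J. Comput.*, 48(2), 2019.

[21] K. Jain, M. Mahdian, and A. Saberi. A new greedy approach for facility location problems. In *STOC*, 2002.

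[22] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4), 1998.
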